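# An exponential lower bound for Newton-type asynchronous iterations with order intervals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Flexible communication is expected to accelerate monotone block iterations. We show that it can slow them down exponentially when Newton (Howard) steps are applied to a discrete Hamilton–Jacobi–Bellman equation with two operators. For all $d,m\ge1$ we construct a problem with $md+3$ unknowns and two arbitrarily weakly coupled blocks, whose subproblems are solved exactly by $d+1$ Newton steps. From a specified starting vector, every run in which information makes the round trip between the processors within $d$ steps needs more than $2^{m-1}$ steps to halve the error. A run with round trip $d+1$ needs at most $d+1$ steps. We also bound the number of macro-iterations that any run needs to halve the error, in terms of the dimension $n$, a coupling constant $\theta\le1/2$ and a block condition number $\Lambda$. The worst case has exact order $2^n\log\Lambda/\log(1/\theta)$ when $\Lambda$ is large enough in terms of $n$ and $\theta$. It has exact order $\Lambda$ when $\theta$ is fixed and $n\ge\Lambda$. The examples are algebraic, and the exponential ones necessarily have ill-conditioned blocks.

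**AMS Classifications:** 65H10, 65N55, 65Y05, 90C40

**Key Words and Phrases:** asynchronous iterations, flexible communication, M-functions, policy iteration, lower bounds.

## 1. Introduction

Miellou, El Baz and Spiteri [10] introduced asynchronous iterations with order intervals for equations $a(y)=0$, where $a$ is a continuous surjective M-function. In these methods each subproblem is solved approximately by an $a$-supermapping, and unfinished results may be exchanged. Monotone convergence is proved in [10], without a rate. The theory is applied there to Newton steps for two examples, a semilinear diffusion problem and a discrete Hamilton–Jacobi–Bellman (HJB) problem.

The reason for exchanging unfinished results is that they are closer to the solution than the values they replace. Faster convergence is therefore expected (see [10, Remark 4], and [3] for a survey and computational evidence). For isotone update mappings this follows from a classical comparison argument (see [1]). For smooth problems, moreover, the asymptotic rate of nonlinear relaxation does not depend on the number of inner Newton steps (see [11, Section 10.3]). But an $a$-supermapping need not be isotone, and the HJB operator is not smooth.

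For HJB problems Newton's method is Howard's policy iteration (see [2]). Melekopoglou and Condon [9] proved exponential lower bounds for variants that change one action at a time. Fearnley [5], building on Friedmann [7], proved one for Howard's method itself (see also [8]). Zhong and Ye [14] recently obtained superpolynomial bounds for deterministic problems with two actions per state. In the present terminology these results concern a single block, on which the inner solver is already slow. They do not compare communication patterns.

Other negative results concern incomplete policy evaluation. Feinberg, Huang and Scherrer [6] showed that modified policy iteration is not strongly polynomial. Williams and Baird [13] showed that asynchronous versions can cycle, from starting points that do not give monotone iterates.

Here we prove a lower bound that is caused by communication alone. The inner solver is fast, the exact outer iteration is fast, the iterates are monotone, and all the matrix assumptions of [10, Example 2] can be met. Nevertheless *every* run with sufficiently prompt communication is exponentially slow, and slightly older data remove the slowdown (Theorem 1). Hence the convergence theory of [10] cannot be supplemented by a rate depending only on the outer contraction factor and on the number of Newton steps required by the subproblems. Upper bounds valid for all runs show that, in the case $d=1$ and for large condition numbers, the construction is optimal up to an absolute constant factor (Theorem 2).

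The construction is a binary counter, as are those of [5] and [7]. From these papers we also borrow the idea of hiding a large gain behind a small residual and postponing it by a stream of minor improvements. In our case that stream consists of the messages of the other processor.

Section 2 fixes the problem and the class of algorithms. Section 3 proves the exponential lower bound. Section 4 gives the upper bounds and their sharpness. Section 5 extends the lower bound to the overlapping formulation of [10], and shows that the phenomenon does not occur for the semilinear example.

## 2. Problem statement

### 2.1. Notations, background material

Inequalities, maxima and minima of vectors are taken componentwise. The norm is the maximum norm, and $\mathbf 1$ is the vector of ones. We consider

$$a(y)=\max(A^1y-b^1,\;A^2y-b^2)=0,\qquad y\in R^n. \tag{2.1}$$

The unknowns are divided into blocks $y_1,\dots,y_\alpha$, and processor $i$ updates block $i$. Write $A^r=D^r-N^r$, where $D^r$ is the block diagonal part. A *policy* $\pi\in\{1,2\}^n$ selects one operator in each row, which defines $A^\pi,D^\pi,N^\pi,b^\pi$. We assume that

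(2.2) the off-diagonal entries of $A^1,A^2$ are nonpositive, and every $D^\pi$ is a nonsingular M-matrix;

(2.3) $N^r\mathbf 1\le\theta D^r\mathbf 1$ for $r=1,2$, where $0<\theta\le1/2$.

Each mapping $T^\pi(y)=(D^\pi)^{-1}(N^\pi y+b^\pi)$ is then an isotone contraction with constant $\theta$.

Let $a_i(z;y)$ denote block $i$ of $a$, evaluated at $y$ with $y_i$ replaced by $z$. The subproblem $a_i(z;y)=0$ has a unique solution $F_i(y)$ (see [2]). This solution is at most $T_i^\pi(y)$ for every $\pi$, with equality for some $\pi$. Thus $F=\min_\pi T^\pi$ is also an isotone contraction with constant $\theta$.

Since every $A^\pi$ is a nonsingular M-matrix, $a$ is a continuous surjective M-function. We denote its zero by $\bar y$ and call $\|y-\bar y\|$ the error. A vector $y$ is an *$a$-supersolution* if $a(y)\ge0$. In that case $y\ge F(y)\ge\bar y$.

### 2.2. Newton steps and asynchronous runs

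**Definition 1.** A *Newton step* on block $i$ at $y$ chooses a policy $\pi$ attaining the maximum (2.1) at $y$ in the rows of that block, and returns

$$z=y_i-(D_i^\pi)^{-1}a_i(y)=T_i^\pi(y).$$

Ties may be broken arbitrarily.

This is iteration (5.23) of [10], with the matrix evaluated at the current point. Clearly

$$a_i(y)\ge0\quad\text{implies}\quad z\le y_i\ \text{ and }\ a_i(z;y)\ge0. \tag{2.4}$$

**Definition 2** ([10, Definition 8]). A *run* starts from an $a$-supersolution $y^0$. At time $p$, block $s(p)$ is replaced by the result of a Newton step at a vector $\tilde y^p$, and the other blocks are unchanged. This gives $y^{p+1}$. The data satisfy

$$y^p\le\tilde y^p\le\min(y^{\rho(p)},\tilde y^q).$$

Here block $j$ of $y^{\rho(p)}$ is $y_j^{\rho_j(p)}$, with $0\le\rho_j(p)\le p$ and $\rho_{s(p)}(p)=p$. The index $q$ is the previous time at which block $s(p)$ was updated, and $\tilde y^q$ is omitted if there is none. Every block is updated infinitely often, and $\rho_j(p)\to\infty$ for all $j$.

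An update made of several Newton steps is a succession of single steps with the same data from the other blocks, so it is covered by this definition. By [10, Proposition 6],

(2.5) the $y^p$ form a nonincreasing sequence of $a$-supersolutions, and $a_{s(p)}(\tilde y^p)\ge0$.

The induction proving (2.5) uses only property (2.4) of the update, so it is unaffected by the treatment of ties.

**Definition 3.** Let $\alpha=2$, and number the steps of processor 2 by $k=1,2,\dots$. Let $Z^k$ be block 2 after step $k$, with $Z^0=y_2^0$. Let $\xi^k$ be the value of block 1 read in step $k$. The run has *round trip at most $d$* if, for every $k\ge1$, there is a time $p$ with

$$s(p)=1,\qquad \tilde y_2^p\le Z^k,\qquad \xi^{k+d}\le y_1^{p+1}.$$

In words, by step $k+d$ processor 2 has received a reply to its result number $k$ or to a later result.

**Remark 1.** The alternating steering $1,2,1,2,\dots$ without delays has round trip 1. More generally, count whole updates as in [10]. Suppose that delays are at most $B$, that any $B$ consecutive updates include one of block 1, and that an update has at most $\nu$ Newton steps. The result of update $p$ is then read by processor 1 by update $p+2B$, and the reply is in use from update $p+3B+1$ onwards. The round trip is therefore at most $\nu(3B+1)$.

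## 3. An exponential lower bound

### 3.1. Statement and construction

**Theorem 1.** Let $0<\theta\le1/2$ and let $d,m,L$ be positive integers. There is a problem (2.1)–(2.3) with two blocks, $n=md+3$ unknowns, solution $\bar y=0$ and $a$-supersolution $y^0=2\cdot\mathbf 1$, with the following properties.

(i) From any $y$ with $a_i(y)\ge0$, $d+1$ Newton steps on block $i$, with the other block frozen, give $F_i(y)$.

(ii) There is a run from $y^0$, with alternating steering and round trip at most $d+1$, whose error is at most $2\theta^{2c-1}$ after $c(d+1)$ steps of processor 2, for all $c\ge1$.

(iii) In every run from $y^0$ with round trip at most $d$, the error still exceeds $1$ after $2^{m-1}L$ steps of processor 2.

The matrices $A^1,A^2$ can in addition be chosen irreducible and strictly diagonally dominant, with the same incidence matrix.

The last sentence gives the assumptions (5.15)–(5.18) of [10]. Note that (iii) includes the run without delays that has the same steering as the run in (ii).

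Put $\mu=\theta^2/(2d)$ and $\beta=\theta^4/(2m)$, and define

$$\gamma_j=\Big(\frac{\beta}{4d}\Big)^{m-j}\quad(0\le j\le m),$$

$$\kappa_j=\frac{\gamma_0}{d}\,\mu^{L+(2d+2)(j-1)},\qquad \lambda_j=\frac{\kappa_j}{\gamma_j}\quad(1\le j\le m).$$

Since $\mu\le1/(8d)$, we have

$$d^2\kappa_j\le\gamma_j/8,\qquad \lambda_j\le1/8,\qquad \gamma_j\le\gamma_m=1. \tag{3.1}$$

Block 1 consists of two unknowns $u,w$. Block 2 consists of an unknown $v$ and unknowns $z_{j,t}$, for $1\le j\le m$ and $1\le t\le d$. The rows of $u,v,w$ are the same in both operators:

$$u-\frac\theta2\Big(v+\frac1m\sum_{j=1}^m z_{j,d}\Big)=0,\qquad v-\theta u=0,\qquad w-\theta v=0. \tag{3.2}$$

The other rows are

$$\max\big\{z_{j,t}-\theta^3u-\gamma_j-(d-t)\kappa_j,\ \ z_{j,t}-z_{j,t-1}\big\}=0, \tag{3.3}$$

where $z_{j,0}$ is an abbreviation:

$$z_{j,0}=(1-\lambda_j)z_{j,d}+\lambda_j\theta w. \tag{3.4}$$

We call $(z_{j,1},\dots,z_{j,d})$ *relay $j$*. A row (3.3) *stops* if the policy selects its first term, and *passes* otherwise.

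Condition (2.3) holds row by row. On relay $j$, the matrix $D^\pi$ has the form $I-P$, where $P$ is substochastic and $P^d\mathbf 1\le(1-\lambda_j)\mathbf 1$. On $u,v,w$ it is the identity. This proves (2.2). Finally $a(0)=0$ and $a(y^0)\ge A^2y^0\ge0$.

The mechanism is as follows. Relay $j$ can gain about $\gamma_j$ by passing in all its rows, but it does not do so while $u$ keeps falling at a rate above about $\kappa_j$. When it finally does, the reply of processor 1 resets all the relays of smaller index.

### 3.2. The data read by the second processor

Fix a run from $y^0$ with round trip at most $d$. The equations of block 1 are linear, so each step of processor 1 evaluates $F_1$, which depends only on block 2. Definition 3 and (2.5) give the following facts, for $k\ge1$.

(3.5) The sequences $Z^k$ and $\xi^k$ are nonincreasing, with entries in $[0,2]$ and $Z^0=2\cdot\mathbf 1$. The vector $Z^k$ results from a Newton step at $(\xi^k,Z^{k-1})$. Moreover $F_1(Z^{k-1})\le\xi^k$ and $\xi^{k+d}\le F_1(Z^k)$.

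No other property of the run will be used.

Write $\xi^k=(\tilde u_k,\tilde w_k)$ and set

$$E_k=\theta^3\tilde u_k,\quad H_k=\theta\tilde w_k\quad(k\ge1),\qquad E_0=2\theta^2.$$

Both sequences are nonincreasing. For all $k\ge0$, the component $v^k$ of $Z^k$ satisfies $\theta^2v^k=E_k$. Put

$$\Phi_k=\frac{\theta^2}{2}E_k+\beta\sum_j z_{j,d}^k.$$

The last two inequalities in (3.5) become

$$E_{k-1}\le H_k,\qquad H_{k+d}\le E_k,\qquad \Phi_{k-1}\le E_k,\qquad E_{k+d}\le\Phi_k\qquad(k\ge1). \tag{3.6}$$

In particular $E_k\ge\theta^2E_{k-1}/2$, so every $E_k$ is positive. Define

$$\Delta_k=E_{k-1}-E_k\ge0,\qquad M_k=\max(\Delta_{k+1},\dots,\Delta_{k+d}).$$

**Proposition 1.** For all $k\ge1$ and all $j$,

$$M_k\ge\mu M_{k-1},\qquad M_k\ge\frac\beta d\,(z_{j,d}^{k-1}-z_{j,d}^k). \tag{3.7}$$

Moreover $M_1\ge2\gamma_{m-1}$.

*Proof:* By (3.6),

$$dM_k\ge E_k-E_{k+d}\ge\Phi_{k-1}-\Phi_k=\frac{\theta^2}2\Delta_k+\beta\sum_j(z_{j,d}^{k-1}-z_{j,d}^k).$$

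All the terms on the right are nonnegative. This gives the second inequality of (3.7), and also $M_k\ge\mu\Delta_k$. The first inequality follows because $M_{k-1}\le\max(\Delta_k,M_k)$. Finally $\Delta_1\ge2\theta^2-2\theta^3\ge\theta^2$, so that $M_1\ge\theta^4/(2d)\ge\beta/(2d)=2\gamma_{m-1}$. □

### 3.3. Behaviour of one relay

Fix $j$ and omit it from the notation. The relay is in *state* $\sigma\in\{0,\dots,d\}$ after step $k$ if the policy of that step passes exactly in the rows $t\le\sigma$. It is *open* if $\sigma<d$ and *closed* if $\sigma=d$.

Solving the selected linear equations gives the values after step $k$. If the relay is open, then

$$z_t=\begin{cases}E_k+\gamma-\kappa+\lambda(H_k-E_k),&1\le t\le\sigma,\\ E_k+\gamma+(d-t)\kappa,&\sigma<t\le d.\end{cases} \tag{3.8}$$

In particular $z_d=E_k+\gamma$. If the relay is closed, then $z_t=H_k$ for all $t$.

**Proposition 2.** After step 1 the relay is in state 0. For $k\ge2$ the following hold.

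(a) After step $k$ the relay is in one of the states above, and the state increases by at most one in that step.

(b) The state after step $k$ is 0 if $\Delta_k\ge2\gamma$. It is also 0 if the relay was open and $\Delta_k>d\kappa$.

(c) If the relay was open and $H_{k-1}-E_k<\kappa$, the state increases by one in step $k$.

*Proof:* In step $k$, the first term of (3.3) minus the second equals

$$g_t=z_{t-1}-E_k-\gamma-(d-t)\kappa.$$

Here $z_1,\dots,z_d$ are the values before the step, and $z_0=(1-\lambda)z_d+\lambda H_k$. Row $t$ stops if $g_t>0$ and passes if $g_t<0$.

For $k=1$ we have $E_1\le1/4$, and (3.1) gives $g_t\ge\frac74-\frac14-1-\frac18>0$. So all the rows stop.

Now suppose that the state after step $k-1$ is $\sigma$.

(a) We have $z_t=z_{t-1}$ for $2\le t\le\sigma$. If $\sigma\ge1$, we also have $z_1-z_0=\lambda(H_{k-1}-H_k)\ge0$. Since $g_{t+1}-g_t=z_t-z_{t-1}+\kappa$, the numbers $g_t$ increase strictly for $1\le t\le\min(\sigma+1,d)$. For $t\ge\sigma+2$, (3.8) gives $g_t=\Delta_k+\kappa>0$. The passing rows therefore form an initial segment of length at most $\sigma+1$, however ties are broken.

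(b) Recall that $H_{k-1}\ge H_k\ge E_{k-1}$. If the relay was open, then $z_0\ge E_{k-1}+\gamma-\kappa$, so $g_1\ge\Delta_k-d\kappa$. If it was closed, then $z_0\ge E_{k-1}$, so $g_1\ge\Delta_k-\gamma-d\kappa$. By (3.1), either hypothesis gives $g_1>0$. The initial segment is then empty.

(c) By (3.8) if $\sigma\ge1$, and by $H_k\le H_{k-1}$ if $\sigma=0$,

$$z_\sigma\le E_{k-1}+\gamma-\kappa+\lambda(H_{k-1}-E_{k-1})\le H_{k-1}+\gamma-\kappa.$$

Hence $g_{\sigma+1}\le H_{k-1}-E_k-\kappa<0$, and row $\sigma+1$ passes. □

**Proposition 3.** Suppose that relay $j$ is in state 0 after step $k_0\ge1$, and that $k_1$ is the first later step after which it is closed. Then

$$k_1-d\ge k_0,\qquad M_{k_1-d}\le d\kappa_j,\qquad M_{k_1}\ge2\gamma_{j-1}.$$

*Proof:* The first inequality follows from Proposition 2(a). For the same reason, each of the steps $k_1-d+1,\dots,k_1$ ends in a nonzero state. Each of them starts from an open state, so Proposition 2(b) gives the second inequality.

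By (3.6) and the second inequality,

$$H_{k_1}\le E_{k_1-d}\le E_{k_1-1}+d^2\kappa_j.$$

In step $k_1$ the unknown $z_{j,d}$ therefore falls by $E_{k_1-1}+\gamma_j-H_{k_1}\ge\gamma_j/2$. Now (3.7) gives $M_{k_1}\ge\beta\gamma_j/(2d)=2\gamma_{j-1}$. □

### 3.4. The counter

**Proposition 4.** Let $0\le j<m$ and $1\le k\le k'$. If $M_k\ge2\gamma_j$ and $M_{k'}\le d\kappa_{j+1}$, then $k'-k\ge2^jL$.

*Proof:* The proof is by induction on $j$. For $j=0$, (3.7) gives

$$\gamma_0\mu^L=d\kappa_1\ge M_{k'}\ge2\gamma_0\mu^{k'-k},$$

so $k'-k\ge L$.

Let $j\ge1$. Choose $k_0$ with $k<k_0\le k+d$ and $\Delta_{k_0}\ge2\gamma_j$. By Proposition 2(b), relay $j$ is in state 0 after step $k_0$. We first show that it closes again by step $k'$.

For $\max(k,k'-2d)\le i\le k'$, (3.7) gives

$$M_i\le\mu^{-2d}\,d\kappa_{j+1}=\mu^2d\kappa_j<\frac{\kappa_j}{d+1}.$$

This bound fails for $i=k$, so $k<k'-2d$. Consequently

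$$\Delta_i<\frac{\kappa_j}{d+1}\qquad\text{for }k'-2d<i\le k'+d,$$

and in particular $k_0\le k'-2d$. For each of the $d$ indices $i$ with $k'-d<i\le k'$, (3.6) yields

$$H_{i-1}-E_i\le E_{i-1-d}-E_i=\Delta_{i-d}+\dots+\Delta_i<\kappa_j.$$

By Proposition 2(c), relay $j$ cannot be open after all the steps $k'-d,\dots,k'$.

The step $k_1$ of Proposition 3 therefore exists, and $k_1\le k'$. By that proposition, the induction hypothesis applies to the pair $(k,k_1-d)$, since $\gamma_j\ge\gamma_{j-1}$. It also applies to the pair $(k_1,k')$, since $\kappa_{j+1}\le\kappa_j$. Each of these two intervals has length at least $2^{j-1}L$, so $k'-k\ge2^jL$. □

### 3.5. Proof of Theorem 1

*Part (iii).* Relay $m$ is in state 0 after step 1. Suppose that it first closes in step $k_1$. Propositions 1 and 3 give $M_1\ge2\gamma_{m-1}$, $k_1-d\ge1$ and $M_{k_1-d}\le d\kappa_m$. By Proposition 4, $k_1>2^{m-1}L$. Hence

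$$z_{m,d}^k=1+E_k>1\qquad\text{for }1\le k\le2^{m-1}L. \tag{3.9}$$

*Part (i).* The equations (3.2) of either block are solved by the first step. With $u,w$ frozen, the relays are independent obstacle problems, and we use the standard argument for those (compare [2]).

Each $g_t$ is an isotone function of the unknowns of its relay, and these decrease by (2.4). So the set $\{t:g_t<0\}$ can only grow, and one of the first $d+1$ steps leaves it unchanged. After that step, the rows that passed still have $g_t\le0$ and the rows that stopped still have $g_t\ge0$. The policy just used thus still attains the maximum, and its residual is zero. The relay is therefore solved, and further steps do not move it.

*Part (ii).* Let the processors alternate, starting with processor 1, which always reads current data. Let processor 2 read current data in its steps $1,d+2,2d+3,\dots$, and keep its previous data in the other steps. This run has round trip at most $d+1$. By (i), each group of $d+1$ steps evaluates $F_2$. Since $F$ is a contraction with constant $\theta$, the errors of the two blocks after $c$ groups are at most $2\theta^{2c-1}$ and $2\theta^{2c}$.

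*The additional matrix assumptions.* Let $W_{ll'}=1$ if $l\ne l'$ are unknowns in different blocks or in the same relay, and let $W_{ll'}=0$ otherwise. For $\zeta>0$, add the matrix

$$\zeta\Big(\frac{2n}{\theta}I-W\Big)$$

to both $A^1$ and $A^2$. The new matrices are irreducible and strictly diagonally dominant, with incidence matrix $I+W$. Conditions (2.2) and (2.3) still hold, the solution is still 0, and $y^0$ is still an $a$-supersolution.

The rows of $u,v,w$ remain linear. The relays and $v$ remain uncoupled within block 2, and the functions $g_t$ are unchanged. The proofs of (i) and (ii) therefore apply as they stand.

Suppose that (iii) failed for a sequence of values $\zeta\to0$, and take a run violating it for each value. All iterates and data have entries in $[0,2]$, and there are finitely many policies. Along a diagonal subsequence, $Z^k$ and $\xi^k$ converge for every $k$, and the policy of step $k$ is eventually constant. Since ties may be broken arbitrarily, the limits satisfy (3.5) for the unperturbed problem. They also satisfy $z_{m,d}^k\le1$ for $k=2^{m-1}L$, which contradicts (3.9). So (iii) holds for all small $\zeta>0$. □

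**Remark 2.** For $\theta=1/2$ and $L=1$, the coefficients of (3.2)–(3.4) are rational numbers with $O(n\log n)$ bits. For $d\ge2$ both matrices of that system have unit diagonal, so normalizing the diagonal does not remove the effect. For $d=1$ the subproblems consist of uncoupled scalar equations, each solved by at most two Newton steps.

## 4. The worst-case halving time

### 4.1. Upper bounds for all runs

In this section the number of blocks is arbitrary. Time is measured in macro-iterations (see [3]).

**Definition 4.** Put $p_0=0$. Let $p_{\ell+1}$ be the least integer such that every block is updated at some time $p\in[p_\ell,p_{\ell+1})$ with $\min_j\rho_j(p)\ge p_\ell$. Write $Y^\ell=y^{p_\ell}$ and $e^\ell=Y^\ell-\bar y$. The *halving time* $h$ of the run is the least $\ell$ with $\|e^\ell\|\le\|e^0\|/2$.

Let $\bar D$ be the diagonal matrix whose entries are the larger of the corresponding diagonal entries of $A^1$ and $A^2$. Define the block condition number

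$$\Lambda(a)=\max_\pi\|(D^\pi)^{-1}\bar D\|\ge1.$$

Let $z$ result from a Newton step at $y$, where $a_i(y)\ge0$. Since $(D^\pi)^{-1}\ge\bar D^{-1}$,

$$y_i-z\ge\bar D_i^{-1}a_i(y). \tag{4.1}$$

If $\pi'$ satisfies $F_i(y)=T_i^{\pi'}(y)$, then $0\le y_i-F_i(y)\le(D_i^{\pi'})^{-1}a_i(y)$. With (4.1) this gives

$$\|y_i-F_i(y)\|\le\Lambda(a)\,\|y_i-z\|. \tag{4.2}$$

In the terminology of [10], the Newton step is an $a$-supermapping of the second kind with $\delta=1/\Lambda(a)$.

**Proposition 5.** Assume (2.2), (2.3) and $\Lambda(a)\le\Lambda$. Then every run satisfies

$$h\le\min\Big\{4\Lambda,\ \ 2^{n+1}\Big(1+\frac{\log(8\Lambda)}{\log(1/\theta)}\Big)\Big\}.$$

*Proof:* We may assume $e^0\ne0$. In macro-iteration $\ell$, select for each block one time $p$ as in Definition 4. At each selected time,

$$Y^{\ell+1}\le y^{p+1}\le y^p\le\tilde y^p\le Y^\ell. \tag{4.3}$$

*First bound.* Let $\pi^*$ attain the maximum (2.1) at $\bar y$, so that $a(y)\ge A^{\pi^*}(y-\bar y)$ for all $y$. The matrix $G=I-\bar D^{-1}A^{\pi^*}$ is nonnegative, and $G\mathbf 1\le\mathbf 1$ by (2.3). From (4.1) and (4.3) we get $0\le e^{\ell+1}\le Ge^\ell$. Moreover

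$$(\ell+1)G^\ell\mathbf 1\le\sum_{j\ge0}G^j\mathbf 1=(A^{\pi^*})^{-1}\bar D\mathbf 1\le\frac{\Lambda}{1-\theta}\mathbf 1\le2\Lambda\mathbf 1.$$

Taking $\ell=\lfloor4\Lambda\rfloor$ gives $h\le4\Lambda$.

*Second bound.* Put $\eta=\|Y^\ell-Y^{\ell+1}\|$. At the time $p$ selected for block $i$, (4.2) and (4.3) give

$$\|e_i^\ell\|\le\|Y_i^\ell-y_i^p\|+\|y_i^p-F_i(\tilde y^p)\|+\|F_i(\tilde y^p)-\bar y_i\|\le(1+\Lambda)\eta+\theta\|e^\ell\|.$$

Hence $\eta\ge\|e^\ell\|/(4\Lambda)$, and so

$$\|Y^\ell-Y^{\ell+1}\|\ge\frac{\|e^0\|}{8\Lambda}\qquad\text{for }\ell<h. \tag{4.4}$$

Assemble the block policies used at the selected times into one policy $\pi(\ell)$. By (4.3) and isotonicity,

$$Y^{\ell+1}\le T^{\pi(\ell)}(Y^\ell),\qquad T^{\pi(\ell)}(Y^{\ell+1})\le Y^\ell.$$

If $\ell<\ell'$ and $\pi(\ell)=\pi(\ell')=\pi$, it follows that

$$0\le Y^{\ell+1}-Y^{\ell'}\le T^\pi(Y^\ell)-T^\pi(Y^{\ell'+1}).$$

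Therefore

$$\|Y^{\ell+1}-Y^{\ell'}\|\le\theta\,\|Y^\ell-Y^{\ell'+1}\|. \tag{4.5}$$

Suppose that one policy occurs at $\ell_1<\dots<\ell_K<h$. For $1\le j\le\lceil K/2\rceil$, put

$$V_j=\|Y^{\ell_j}-Y^{\ell_{K+1-j}+1}\|.$$

We have $V_1\le\|e^0\|$. Monotonicity and (4.5) give $V_{j+1}\le\theta V_j$, and (4.4) gives $V_{\lceil K/2\rceil}\ge\|e^0\|/(8\Lambda)$. Thus

$$K\le2+\frac{2\log(8\Lambda)}{\log(1/\theta)}.$$

There are $2^n$ policies, and the second bound follows. □

**Remark 3.** Contraction arguments are also used to count steps of ordinary policy iteration (see [12]). There a policy never recurs before termination. Here it can, and (4.5) limits the number of recurrences. The first bound shows that any problem with property (iii) of Theorem 1 must have $\Lambda(a)>2^{m-3}L$.

### 4.2. Sharpness of both bounds

Let $h^*(n,\Lambda,\theta)$ be the largest halving time over all runs, for all problems (2.1)–(2.3) with $n$ unknowns and $\Lambda(a)\le\Lambda$.

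**Theorem 2.** Let $n\ge4$, $\Lambda\ge1$ and $0<\theta\le1/2$.

(a) If $\Lambda\ge(n/\theta)^{38n}$, then

$$2^{n-7}\frac{\log\Lambda}{\log(1/\theta)}\le h^*(n,\Lambda,\theta)\le2^{n+2}\frac{\log\Lambda}{\log(1/\theta)}.$$

(b) If $n\ge\theta^2\Lambda$, then

$$\frac{\theta^2\Lambda}3-2\le h^*(n,\Lambda,\theta)\le4\Lambda.$$

Both lower bounds are obtained with two processors that alternate without delays.

*Proof:* For such a run, a macro-iteration consists of one step of each processor.

(a) Put $X=\log\Lambda/\log(1/\theta)$, so that $X\ge152$. Proposition 5 gives $h^*\le2^{n+1}(4+X)\le2^{n+2}X$.

For the lower bound, take (3.2)–(3.4) with $d=1$, $m=n-3$ and $L=\lfloor X/6\rfloor\ge X/8$. All the matrices $D^\pi$ are diagonal and $\bar D=I$. Using $2\le1/\theta$, we obtain

$$\Lambda(a)=\frac1{\lambda_m}=\Big(\frac{8m}{\theta^4}\Big)^m\Big(\frac2{\theta^2}\Big)^{L+4(m-1)}\le\Big(\frac n\theta\Big)^{19n}\theta^{-3L}\le\Lambda.$$

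By (3.9), $h>2^{n-4}L\ge2^{n-7}X$.

(b) The upper bound is in Proposition 5. Put $m=\lfloor\theta^2\Lambda/3\rfloor$. The lower bound is trivial if $m\le2$, so assume $m\ge3$ and put $\lambda=\theta^2/(3m)$. Take the blocks $(u_1,\dots,u_m)$ and $(x_1,\dots,x_m)$, with equations

$$u_j-\frac\theta m\sum_{i\le j-2}x_i=0\quad(1\le j\le m),$$

$$x_1=0,\qquad\max\{x_j-\theta u_j-1,\ \lambda x_j\}=0\quad(2\le j\le m).$$

Add $n-2m$ equations of the form $y_l=0$. Then (2.2) and (2.3) hold, $\bar y=0$, and $\Lambda(a)=1/\lambda\le\Lambda$. Start from $2\cdot\mathbf 1$.

We claim that after macro-iteration number $k\ge1$ we have $x_j=0$ for $j\le k$, and $x_j=1+\theta u_j$ for $j>k$. For $k=1$ this holds because the first term of each maximum is at least $1/2>2\lambda$. Assume the claim up to $k$, and consider the next macro-iteration.

For $j\le k+1$, the unknown $u_j$ was already zero. Hence $x_1,\dots,x_k$ stay at zero. The two terms in the row of $x_{k+1}$ are $0$ and $\lambda$, so $x_{k+1}$ falls to zero.

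For $j\ge k+2$, the unknown $u_j$ falls by at least $\theta/m$, because $x_k$ has just fallen by at least 1. The first term in the row of $x_j$ is then at least $\theta^2/m>2\lambda\ge\lambda x_j$, so it is selected. This proves the claim.

After $m-2$ macro-iterations we still have $u_m>0$, and hence $x_m>1$. Thus $h\ge m-1\ge\theta^2\Lambda/3-2$. □

## 5. Overlapping subdomains and the semilinear problem

### 5.1. Connection with the Schwarz procedure

In [10, Section 5.1], two overlapping subdomains are represented by an augmented system with two blocks. Each processor keeps its own copy of the overlap, and reads from the other only the unknowns outside its own subdomain. We define the *width* of the overlap as the distance, in the undirected graph of $A^1+A^2$, between the two sets of unknowns that belong to only one subdomain.

**Corollary 1.** For all $\theta,d,m,L$ as in Theorem 1 and every integer $\omega\ge1$, there is a problem (2.1) with $md+4\omega+5$ unknowns and two subdomains whose overlap has width greater than $\omega$, such that the augmented system satisfies (2.2), (2.3) and Theorem 1(iii). Its subproblems are solved, in the sense of Theorem 1(i), by $d+2$ Newton steps.

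*Proof:* The equations for $u$ and $w$ in (3.2) both have the form $x=\theta S$, where $S$ is a convex combination of unknowns of block 2. Replace each of them by a chain with new unknowns $c_{-\omega},\dots,c_\omega$:

$$c_{-\omega}=S,\qquad c_1=\theta c_0,\qquad c_{i+1}=c_i\quad(-\omega\le i<\omega,\ i\ne0),\qquad x=c_\omega.$$

Let subdomain 1 contain all the unknowns except the two midpoints $c_0$. Let subdomain 2 contain all the unknowns except $u$ and $w$. The width is $\omega+1$.

In the augmented system, (2.3) holds row by row. Each diagonal block has the form $I-P$, where $P$ is substochastic and every row leads to a row with sum less than one. This gives (2.2).

Initially, and after every step of processor 2, each midpoint equals the corresponding $S$. Every step of processor 1 sets $u$ and $w$ to $\theta$ times the midpoint values that it reads. Hence (3.5), with the mapping $F_1$ of Section 3, holds for $(u,w)$ and for processor 2's copies of $v$ and of the relays. This gives (3.9).

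In either subproblem, the values of $u,w$ used by the relays are constant after the first step. The relays are then solved in at most $d+1$ further steps. All the other equations are linear and hold after every step. □

### 5.2. The nonlinear diffusion problem

For the first example of [10], fresher data are never harmful. The reason is that the Newton step is isotone on the relevant set, as it is for positive polynomial systems (see [4]).

**Proposition 6.** Let $a(y)=Ay+\varphi(y)-b$, where $A$ is a nonsingular M-matrix and $\varphi$ is diagonal, increasing, convex and continuously differentiable. Consider runs made of block Newton steps with the current derivative. Among all runs with a given $y^0$ and a given steering, the one with $\tilde y^p=y^p$ has the componentwise smallest iterates.

*Proof:* Let $y\le y'$ with $a_i(y)\ge0$, and let $z,z'$ be the results of the Newton steps on block $i$ at $y,y'$. Then $z\le y_i\le y_i'$.

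By convexity, the tangent of each component of $\varphi$ at $y_i'$ lies below its tangent at $y_i$ at all points to the left of $y_i$. Also $A_{ij}y_j'\le A_{ij}y_j$ for $j\ne i$. The subproblem linearized at $y'$ therefore has a nonpositive residual at $z$. Its matrix is a nonsingular M-matrix and its solution is $z'$, so $z\le z'$.

Induction on $p$ completes the proof, since every run reads data at least as large as its current iterate. □

**Remark 4.** The two examples of [10] are thus covered by the same convergence theorem, but they can respond in opposite ways to flexible communication. Our lower bounds concern the algebraic problem (2.1), and we do not claim that they occur for discretizations of a fixed uniformly elliptic equation. They do not cover algorithms that re-evaluate the old policy before choosing a new one, or that overwrite each other's copies of the overlap. The exact order of $h^*$ between the two ranges of Theorem 2 is not determined here.
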